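# Affine Switching Policies Can Miss the Pareto Frontier of a Polling System by an Unbounded Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a two-queue cyclic polling system with Poisson arrivals, exponential services of rate $\mu$ and bounded random switching times, under an explicit high-load condition. Avrachenkov, Das, Kavitha and Singh introduced two-phase affine switching policies for two-queue polling. Their simulations suggest that a one-parameter subclass covers the Pareto frontier of the mean queue lengths when $\mu$ is large. We show that in our setting neither the subclass nor the full class does.

With queue lengths divided by $\mu$, we minimize the mean of one queue while keeping the mean of the other within $\delta$ of its least limiting value. As $\delta\to0$ and $\mu\delta\to\infty$, the optimum grows like $1/\delta$ for the subclass, like $\sqrt{\log(1/\delta)/\delta}$ for all two-phase policies, and like $1/\sqrt\delta$ for unrestricted policies. We determine all three leading constants. In the same limit, no fixed number of affine switching functions stays within a constant factor of the optimum, whereas one quadratic switching function comes within 0.5% of it.

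## I. Introduction

In a polling system, one server is shared by several queues and loses time whenever it moves between them. The switching policy decides how congestion is divided among the queues. A designer would therefore like a small family of policies that reaches every Pareto-efficient vector of mean queue lengths.

Rawal, Kavitha and Gupta [2] proposed such a family for a fluid polling model, with the aim of serving one queue well under a guarantee for the other. Avrachenkov, Das, Kavitha and Singh [1] embedded it in an eight-parameter class $\mathcal T$ of two-phase affine policies and gave a stability condition. They also reported numerical evidence that a one-parameter subclass $\mathcal P_s$ generates the Pareto frontier for large service rates. They left the theory of this optimization open.

Other work on polling control mostly concerns a fixed holding cost. Hofri and Ross [3] study exhaustive and threshold rules for two queues. Reiman and Wein [4] derive switching rules from a heavy-traffic approximation. Hu, Dong and Perry [5] prove asymptotic optimality for large switching times through a deterministic fluid problem, and Aurzada, Beck and Scheutzow [6] analyze waiting at an empty queue. We know of no earlier bound on the loss that affine switching functions cause along the frontier.

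The closest mathematics comes from single queues with a controlled rate. Berry and Gallager [7] found a square-root law between excess power and delay. Kim and Randhawa [8] and Qu and Varma [9] study related trade-offs for controlled arrivals, where logarithmic penalties for simple rules are familiar. Varma and Maguluri [10] identify stationary laws under vanishing control. In those models the control and its cost are given. In polling they must first be extracted from the switching decisions, uniformly over policies.

Our work gives the exact asymptotics of one end of the frontier, for exponential services, bounded random switching times, high load and large rates. We treat $\mathcal P_s$, $\mathcal T$ and all non-anticipating policies, and the three growth rates differ. We also show that adding phases or affine functions cannot close the gap, and that one quadratic function almost closes it.

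The idea is as follows. To keep the first queue short, the server must spend nearly the same time away from it in every cycle. The randomness of the switching times then accumulates in the second queue, which behaves like a weakly controlled random walk. This walk must be kept away from zero, where server time is wasted. The cheapest way to do so uses a drift that is singular at zero, and affine functions cannot produce one.

## II. Polling System and Performance Measures

### A. The System

Customers arrive at queues $Q_1,Q_2$ in independent Poisson streams of rates $\mu\rho_1,\mu\rho_2>0$, where $\rho=\rho_1+\rho_2<1$. Services are exponential with rate $\mu$. The server alternates between the queues, and leaving $Q_i$ takes a time distributed as $S_i>0$. Each switching time is independent of the past and of the arrival and service processes.

The law of $S_i$ does not depend on $\mu$. It has mean $s_i$ and variance $\sigma_i^2$. Put
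$$s=s_1+s_2,\qquad \psi^*=\frac{s}{1-\rho},\qquad m=\rho_2\psi^*.$$
We assume the following throughout.

- **A.1:** $S_1$ and $S_2$ are bounded, and at least one of them is not deterministic.
- **A.2:** $m^2>s^2+\sigma_2^2$ and $m+s_1>\operatorname{ess\,sup}S_1$.

For fixed $\rho_2$ and fixed switching laws, A.2 holds whenever $\rho$ is close enough to one.

A *policy* is any non-anticipating, possibly randomized, choice of the instants at which the server leaves. The server works whenever the queue it attends is non-empty, and it may stay at an empty queue.

Let $N_i(t)$ be the queue lengths and $\Theta_i=N_i/\mu$. A *cycle* runs from one departure of the server from $Q_2$ to the next. In a *steady state*, the cycles form a stationary sequence with finite mean length $\psi$, and we set
$$\bar\theta_i=\frac1\psi\,E\int_{\text{cycle}}\Theta_i(t)\,dt.$$

### B. The Constrained Problem

Define
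$$p=\frac{\rho_2}{1-\rho_1},\qquad q=\frac{1-\rho_2}{\rho_1},\qquad \kappa=q-p=\frac{1-\rho}{\rho_1(1-\rho_1)},\qquad \sigma^2=\sigma_1^2+p^2\sigma_2^2,$$
$$x^*=\rho_1(s_1+m),\qquad \theta^\circ=\frac{\rho_1}{2(1-\rho_1)}\cdot\frac{(s+m)^2+\sigma_2^2}{\psi^*}.$$
Our results imply that the infimum of $\bar\theta_1$ over all policies tends to $\theta^\circ$ as $\mu\to\infty$.

For a class $\mathcal B$ of policies, let
$$V_{\mathcal B}(\delta)=\inf\{\bar\theta_2:\ \text{steady states of policies in }\mathcal B\text{ with }\bar\theta_1\le\theta^\circ+\delta\}.$$
This is the constrained problem of [1, Section III-A] with objective $\bar\theta_2$. We call a steady state *feasible* if it meets the constraint.

All limits are taken along arbitrary sequences with $\delta\to0$ and $\mu\delta\to\infty$. We write
$$\epsilon=\frac{\sqrt{8\kappa s\delta}}{\sigma^2},\qquad\text{so that}\qquad \frac1\mu=o(\epsilon^2).\tag{1}$$
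Constants $c,C>0$ may change from line to line. They do not depend on $\delta$ or $\mu$ unless we say so.

## III. The Classes of Policies

### A. Two-phase Policies of [1]

Under a policy in $\mathcal T$, a visit to $Q_i$ has two consecutive phases. With $j=3-i$, they end at the first instants at which, respectively,
$$\alpha_i^BN_i+N_j+\mu\beta_i^B\ge0\qquad\text{and}\qquad N_i+\alpha_i^CN_j+\mu\beta_i^C\le0.$$
All eight parameters are non-positive. The class $\mathcal T_s$ adds the condition $\alpha_1^C\alpha_2^C<1$. In $\mathcal P_s$, every parameter is zero except possibly one of $\alpha_1^C,\alpha_2^C$.

### B. More Phases, More Lines, and a Curve

In the next two classes the rule at $Q_1$ is arbitrary.

- $\mathcal T_k$: a visit to $Q_2$ has $k$ consecutive phases. Phase $j$ ends at the first instant with $a_jN_1-b_jN_2\ge c_j$, where $a_j,b_j\ge0$ are not both zero.
- $\mathcal L_k$: there are $k$ lines in the plane such that every visit to $Q_2$ of positive length ends with $(N_1,N_2)$ within distance one of some line.

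The class $\mathcal L_k$ contains every rule that ends such visits only when one of $k$ affine functions changes sign, whatever logic or memory it uses. In particular, $\mathcal T\subset\mathcal T_2$ and $\mathcal T_k\subset\mathcal L_k$.

The *quadratic class* $\mathcal Q$ has one parameter $b>0$. The server leaves $Q_1$ when it is empty, and leaves $Q_2$ as soon as
$$\kappa(\Theta_1-x^*)\Theta_2+\sigma^2\ge b\,\Theta_2^2.$$
In every class, the parameters may be tuned to $\delta$ and $\mu$.

## IV. The End of the Pareto Frontier

### A. Evolution over a Cycle

If $T_i(t)$ is the time spent serving $Q_i$, then
$$\Theta_i(t)=\Theta_i(0)+\rho_it-T_i(t)+\mathcal M_i(t),$$
where $\mathcal M_i$ is a martingale whose predictable quadratic variation grows at rate at most $2/\mu$.

Consider a cycle that starts with $(\Theta_1,\Theta_2)=(X,Y)$ and ends with $(X',Y')$. Let $\tau_1$ be the time until the server leaves $Q_1$, and $\tau_2$ the rest of the cycle. Let $Z$ be the value of $\Theta_1$ when the server leaves $Q_1$, and $I_i$ the time spent at an empty $Q_i$. Then
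$$\begin{aligned}Z&=X+\rho_1\tau_1-(\tau_1-S_2-I_1)+e_1,\\ X'&=Z+\rho_1\tau_2+e_2,\\ Y'&=Y+\rho_2(\tau_1+\tau_2)-(\tau_2-S_1-I_2)+e_3.\end{aligned}\tag{2}$$
The $e_i$ are martingale increments with $Ee_i^2\le2\psi/\mu$. They have mean zero given $S_1$, $S_2$ and the history $\mathcal F$ at the start of the cycle.

Put $U=X-x^*$ and $W=Y+qU$. Eliminating $\tau_1,\tau_2$ and using $\kappa x^*=s_1+ps_2$ gives
$$W'=W-\kappa U+L+\xi+e,\tag{3}$$
where
$$L=\kappa Z+pI_1+I_2\ge0,\qquad \xi=(S_1-s_1)+p(S_2-s_2),\qquad e=pe_1+qe_2+e_3.$$
The noise $\xi$ is bounded and independent of $\mathcal F$, with mean zero and variance $\sigma^2$.

### B. The State at Server Departure Epochs

The first lemma shows what the control $U$ and the waste $L$ cost. Let $D=X'-Z$. All proofs are collected in the Appendix.

**Lemma 1 [Cost of the first queue].** *In every steady state, $(1-\rho)\psi=s+EI_1+EI_2$ and*
$$\bar\theta_1=\frac{\rho_1}{2(1-\rho_1)}\cdot\frac{(s+\rho_2\psi+EI_2)^2+\sigma_2^2}{\psi}+\frac{\kappa\psi^*}{2s\psi}\operatorname{Var}D+\frac{E[Z(\tau_2+s_2)]}{(1-\rho_1)\psi}+O(1/\mu).$$

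We now rescale the state:
$$w=\epsilon Y,\qquad u=\frac{2\kappa U}{\sigma^2\epsilon}.$$
For $\phi\in C^1[0,\infty)$, let $\|\phi\|_*=\sup|\phi|+\sup|\phi'|+\operatorname{Lip}(\phi')$.

**Lemma 2 [Approximate balance].** *Fix $K$. If $\bar\theta_1\le\theta^\circ+K\delta$ and $\bar\theta_2<\infty$, then $\psi=\psi^*+O(\delta)$ and the following hold, uniformly over policies.*

*(a) $u=u_0+u_1$, where $Eu_0^2\le K+o(1)$ and $E|u_1|=O(\epsilon)$.*

*(b) $|E\phi'(w)-E[u\phi(w)]|\le C\epsilon\|\phi\|_*$ whenever $\|\phi\|_*<\infty$.*

*(c) $\epsilon\bar\theta_2\ge E\min(w,M)-C\epsilon M$ for every $M>0$.*

Part (b) is an instance of the generator comparison used in Stein's method for queues [12].

### C. Main Results

Let $-z=-2.3381\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$. All three theorems concern the limit $\delta\to0$, $\mu\delta\to\infty$.

**Theorem 1 [The frontier].** *Assume A.1 and A.2. For the class of all policies,*
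$$V_{\rm all}(\delta)\sim4\Big(\frac z3\Big)^{3/2}\frac{\sigma^2}{\sqrt{8\kappa s\delta}}.$$

**Theorem 2 [Two-phase policies].** *Assume A.1 and A.2. For every fixed $k\ge1$,*
$$V_{\mathcal T}(\delta)\sim V_{\mathcal T_s}(\delta)\sim V_{\mathcal T_k}(\delta)\sim\sigma^2\sqrt{\frac{\log(1/\delta)}{8\kappa s\delta}},\qquad\text{whereas}\qquad V_{\mathcal P_s}(\delta)\sim\frac{\sigma^2x^*}{4s\delta}.$$

**Theorem 3 [Lines against one curve].** *Assume A.1 and A.2. For every fixed $k\ge1$,*
$$\frac{V_{\mathcal L_k}(\delta)}{V_{\rm all}(\delta)}\to\infty,\qquad\text{whereas}\qquad\limsup\frac{V_{\mathcal Q}(\delta)}{V_{\rm all}(\delta)}\le\frac{\sqrt{24/\pi}}{4(z/3)^{3/2}}<1.005.$$

These gaps persist when $\mu\to\infty$ with $\delta$ fixed. Indeed, for every $M\ge1$ the theorems give a $\delta>0$ such that, for all large $\mu$,
$$V_{\mathcal P_s}(M\delta)\ge M\,V_{\mathcal T_s}(\delta)\qquad\text{and}\qquad V_{\mathcal T}(M\delta)\ge M\,V_{\mathcal Q}(\delta).$$
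Under A.1 and A.2, therefore, $\mathcal P_s$ does not generate the frontier of $\mathcal T_s$. Nor does $\mathcal T$ generate the frontier of the policies that use only the current queue lengths and server position.

## V. Numerical Example

Take $\rho_1=\rho_2=0.4$, with both switching times uniform on $(0,2)$. Then A.1 and A.2 hold, and $\kappa=5/6$, $\sigma^2=13/27$, $x^*=2$, $\theta^\circ=109/90$. With the constants rounded, the leading terms are:

| Class | Leading term of $V(\delta)$ |
|---|---|
| $\mathcal P_s$ | $0.120/\delta$ |
| $\mathcal T$ | $0.132\sqrt{\log(1/\delta)/\delta}$ |
| all policies | $0.363/\sqrt\delta$ |

The loss of $\mathcal P_s$ is polynomial in $1/\delta$. The loss of $\mathcal T$ grows slowly: its leading term exceeds the last one only for $\delta$ below about $5\times10^{-4}$. Both losses occur on the nearly vertical part of the frontier, where they are hard to see in a plot.

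## VI. Future Directions

We have not treated general service times, unbounded switching times, or loads that violate A.2. If $m^2<s^2+\sigma_2^2$, a little idling at $Q_1$ lowers the first term in Lemma 1, so we expect a different answer. The size of the loss in the interior of the frontier also remains open.

## VII. Conclusion

Under A.1 and A.2, and near the end of the frontier, the beginning phase of [1] improves the growth rate from $1/\delta$ to $\sqrt{\log(1/\delta)/\delta}$. Further phases do not improve even the leading constant. No fixed number of affine functions reaches the optimal rate $1/\sqrt\delta$, but a one-parameter quadratic rule does.

## Appendix

### A. Basic Estimates

**Proof of Lemma 1.** Under the time-stationary law, balancing the crossings between levels $n-1$ and $n$ gives
$$\rho_iP(N_i=n-1)=P(N_i=n,\ \text{server at }Q_i),\qquad n\ge1.$$
Summing shows that $Q_i$ is served a fraction $\rho_i$ of the time. This proves the first identity.

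Next add $P(N_i=n,\ \text{server not at }Q_i)$ to both sides, multiply by $n$ and sum. We obtain the mean form of the Fuhrmann–Cooper decomposition [11]:
$$(1-\rho_i)\bar\theta_i=\frac{\rho_i}\mu+\frac1\psi E\int_{\text{absence from }Q_i}\Theta_i(t)\,dt.\tag{4}$$
Partial sums show that the two sides are finite together.

An absence from $Q_1$ starts at level $Z$ and lasts $\tau_2$ plus a fresh copy of $S_2$. Let $\mu\hat D$ be the number of arrivals to $Q_1$ during it. By the compensation formula for the Poisson process, the expected integral in (4) is
$$E[Z(\tau_2+s_2)]+\frac{E\hat D^2-E\hat D/\mu}{2\rho_1}.$$
Moreover,
$$E\hat D=\rho_1(s+\rho_2\psi+EI_2)\le\rho_1\psi,\qquad \operatorname{Var}\hat D=\operatorname{Var}D+\rho_1^2\sigma_2^2+\rho_1s_2/\mu.$$
Substitute these in (4) and use $\kappa\psi^*/s=1/(\rho_1(1-\rho_1))$. ∎

**Proof of Lemma 2.** (a) The function $F(\psi)=((s+\rho_2\psi)^2+\sigma_2^2)/\psi$ is convex, and $F'(\psi^*)>0$ by A.2. Since $\psi\ge\psi^*$, Lemma 1 first gives $\psi-\psi^*=O(\delta)$. It then gives
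$$EI_1+EI_2+EZ=O(\delta),\qquad \operatorname{Var}D\le(K+o(1))\frac{2s\delta}\kappa.$$
Also $ED=\rho_1(s_1+\rho_2\psi+EI_2)=x^*+O(\delta)$.

Write $U=U_0+U_1$, where $U_0$ and $U_1$ are the values of $D-x^*$ and $Z$ in the preceding cycle. Rescaling gives (a).

(b) By (4), $EY<\infty$. Extend $\phi$ to negative arguments by $\phi(t)=\phi(0)+\phi'(0)\sin t$, and let $f'(y)=\phi(\epsilon y)$. By stationarity and (3),
$$Ef(Y+qU)=Ef(Y+pU+L+\xi+e).$$
Put $\Delta=pU_0+e$, so that $E\Delta^2=O(\epsilon^2)$. Taylor's formula gives
$$\begin{aligned}f(Y+qU)&=f(Y)+qU\phi(w)+\|\phi\|_*\,O(U_1+\epsilon U_0^2),\\ f(Y+pU+L+\xi+e)&=f(Y+\xi)+(pU+e)\phi(w)+\|\phi\|_*\,O(L+U_1+\epsilon|\Delta|+\epsilon\Delta^2),\\ Ef(Y+\xi)&=Ef(Y)+\tfrac12\epsilon\sigma^2E\phi'(w)+\|\phi\|_*\,O(\epsilon^2).\end{aligned}$$
Each $O(\cdot)$ term has mean $O(\epsilon^2)$, and $E[e\phi(w)]=0$. Dividing by $\epsilon\sigma^2/2$ proves (b).

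(c) An absence from $Q_2$ lasts $\tau=\tau_1+S_1$, and $\Theta_2\ge Y$ throughout it. The first line of (2) gives
$$E[\tau\mid\mathcal F]=(1-\rho_2)\psi^*+\frac{U+E[I_1-Z\mid\mathcal F]}{1-\rho_1}.\tag{5}$$
By (4), $(1-\rho_2)\psi\,\epsilon\bar\theta_2\ge E[\min(w,M)\tau]$. Now use (5), $E|U|+EZ=O(\epsilon)$ and $\psi=\psi^*+O(\epsilon^2)$. ∎

We need two more estimates on a visit to $Q_2$. Both hold for every policy.

First, by A.2 we can fix $g_0>0$ with $\rho_1S_1\le x^*-2g_0$. Let $\mu A_1$ be the number of arrivals to $Q_1$ during the switch before the visit, and put $r_0=(A_1-x^*+g_0)^+$. The Poisson tail bound gives
$$P(r_0>0)+\|r_0\|_2=O(\mu^{-2}).\tag{6}$$

Second, let $\mathcal E$ be the event that $\Theta_2$ at the end of the visit exceeds its value at some earlier instant of the visit by more than one. The drift of $\Theta_2$ is negative while $Q_2$ is being served, so any such rise is at most $1/\mu+2\sup|\mathcal M_2|$. Here the martingale starts from zero with the cycle, and the supremum is over that cycle. Doob's inequality gives
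$$P(\mathcal E)\le C\psi/\mu.\tag{7}$$

### B. Lower Bounds

Throughout this subsection, consider a sequence of feasible steady states with $\bar\theta_2<\infty$. Lemma 2 applies with $K=1$. We pass to subsequences freely.

**Lower bound in Theorem 1.** Suppose that $\epsilon\bar\theta_2$ converges to a finite limit. By Lemma 2(c), $w$ is tight, and a weak limit $w_\infty$ satisfies $Ew_\infty\le\lim\epsilon\bar\theta_2$. Since $u_0\phi\le(u_0^2+\phi^2)/2$, parts (a) and (b) give
$$E\big[\phi'(w_\infty)-\tfrac12\phi(w_\infty)^2\big]\le\tfrac12\tag{8}$$
for every smooth $\phi$ with bounded support.

We use the standard facts $\mathrm{Ai}''(x)=x\,\mathrm{Ai}(x)$ and $\mathrm{Ai}'(x)/\mathrm{Ai}(x)\sim-\sqrt x$ as $x\to\infty$. For $\lambda,\gamma>0$, put
$$\phi(t)=-2\frac{d}{dt}\log\mathrm{Ai}(\lambda t+\gamma-z).$$
Then $\phi'(t)-\phi(t)^2/2=2\lambda^2(z-\gamma)-2\lambda^3t$. Both $\phi^2$ and $\phi'$ are $O(1+t)$, so a smooth cutoff and dominated convergence extend (8) to this $\phi$. Hence
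$$Ew_\infty\ge\frac{z-\gamma}\lambda-\frac1{4\lambda^3}.$$
Let $\gamma\downarrow0$ and take $\lambda^2=3/(4z)$. This gives $Ew_\infty\ge4(z/3)^{3/2}$. ∎

For policies in $\mathcal L_k$, let $G_j$ be the event that the departure state is within distance one of line $j$. We may assume that each $P(G_j)$ converges. Call line $j$ *active* if the limit is positive.

**Lemma 3.** *(i) In the $(w,u)$-plane, each active line is a graph $u=h_j(w)$ with bounded slope. On $G_j$ we have $u=h_j(w)+o(1)$. With probability tending to one, $G_j$ occurs for some active $j$.*

*(ii) For policies in $\mathcal T_k$, let $h$ be the maximum of the active $h_j$, and let $\alpha\ge0$ be their least slope. Then $u\ge h(w)-o(1)$ outside $\mathcal E$, $u-h(w)\to0$ in probability, and $\limsup\alpha\le1$.*

*Proof.* (i) A visit of length zero has $D=A_1$. Since $D\to x^*$ in probability, (6) shows that such visits have vanishing probability. This proves the last assertion.

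For an interval $J$ of length $r\le1$, take a non-decreasing $\phi$ with $0\le\phi\le2r$, $\phi'=1$ on $J$ and $\|\phi\|_*\le C/r$. Lemma 2 gives
$$P(w\in J)\le Cr+C\epsilon/r.$$
Distance one in the original coordinates becomes $o(1)$ in the $(w,u)$-plane. Suppose that a line is vertical, or that its absolute slope tends to infinity. Then $G_j\cap\{|u|\le M\}$ confines $w$ to a deterministic interval of length $o(1)$. Thus $P(G_j)\le C/M+o(1)$ for every $M$, and the line is not active. The rest of (i) follows.

(ii) Let $(w_j,u_j)$ be the rescaled state at the end of phase $j$, so that $u_j\ge h_j(w_j)$. Afterwards $N_1$ can only increase, and $w\le w_j+\epsilon$ outside $\mathcal E$. Hence $u\ge h_j(w)-O(\epsilon)$ outside $\mathcal E$. Together with (i) and (7), this proves the first two assertions.

Let $\tilde h(t)$ be the average of $h$ over $[t-\sqrt\epsilon,t+\sqrt\epsilon]$. For fixed $M>1$, put $\phi=M\tanh(\tilde h/M)$. Then $\tilde h'\ge\alpha$, $\|\phi\|_*=O(\epsilon^{-1/2})$, and $\tilde h(w)-u_0\to0$ in probability. Therefore
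$$E\phi'(w)\ge\alpha(1-M^{-2})-o(1),\qquad E[u\phi(w)]\le Eu_0^2+o(1)\le1+o(1).$$
Apply Lemma 2(b) and let $M\to\infty$. ∎

The next lemma says that a bounded push cannot keep $w$ away from zero.

**Lemma 4.** *Let $H\ge0$ be Lipschitz, and put $\chi(t)=\exp\big(-\int_0^t(1+H)\big)$. If $u\ge-H(w)$ outside an event $B$, then*
$$E\chi(w)\le C\big(\sqrt{P(B)}+\epsilon\|\chi\|_*\big).$$

*Proof.* We have $-\chi'(w)+u\chi(w)=(1+H(w)+u)\chi(w)\ge\chi(w)-|u|1_B$. Take expectations, and apply Lemma 2(b) on the left. By Lemma 2(a), $E[|u|1_B]\le C(\sqrt{P(B)}+\epsilon)$. ∎

**Lower bound in Theorem 2 for $\mathcal T_k$.** Put $\ell=\sqrt{\log(1/\delta)}$. Suppose that $\epsilon\bar\theta_2\le(1-3\gamma)\ell$ for a fixed $\gamma\in(0,1/3)$. With $R=(1-2\gamma)\ell$, Lemma 2(c) gives $P(w\le R)\ge\gamma$ eventually. Since $u$ is tight and $h$ is non-decreasing, Lemma 3(ii) gives $h(R)\ge-C$.

Let $h_1$ be the active line of least slope. We claim that $h_1(R)\ge-C$ too. Because this line is active, there is a point $t$ with $h_1(t)\ge-C$ and $h(t)-h_1(t)\le1$. If $t\le R$, the claim follows from monotonicity of $h_1$. If $t>R$, then $h(R)-h_1(R)\le1$, because $h-h_1$ is non-decreasing.

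By Lemma 3(ii), outside $\mathcal E$ we now have $u\ge-H(w)$, where
$$H(t)=C+(1+\gamma)(R-t)^+.$$
For this $H$, $\|\chi\|_*=O(R^2)$. Lemma 4 and (7) give
$$\gamma\chi(R)\le C\epsilon R^2=\delta^{1/2+o(1)}.$$
However, $\chi(R)=\delta^{(1+\gamma)(1-2\gamma)^2/2+o(1)}$, and $(1+\gamma)(1-2\gamma)^2<1$. This is a contradiction. The bound also covers $\mathcal T_s\subset\mathcal T\subset\mathcal T_2$. ∎

**Lower bound in Theorem 2 for $\mathcal P_s$.** These policies belong to $\mathcal T_1$, with a line $Y=bX$ and $b\ge0$. By Lemma 3, the line is active and its rescaled slope $2\kappa/(\sigma^2\epsilon^2b)$ is at most $1+o(1)$. Also $X\to x^*$ in probability. With probability tending to one, therefore,
$$Y\ge(1-o(1))\,y^*,\qquad y^*=\frac{2\kappa x^*}{\sigma^2\epsilon^2}=\frac{\sigma^2x^*}{4s\delta}.$$
Apply Lemma 2(c) with $M=\epsilon y^*$. ∎

**Lower bound in Theorem 3.** Suppose that $\epsilon\bar\theta_2$ stays bounded for policies in $\mathcal L_k$. Then $(w,u)$ is tight, so the active lines have bounded intercepts as well as bounded slopes. Hence $u\ge-C(1+w)$ with probability tending to one.

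Lemma 4 gives $E\chi(w)\to0$ for a fixed, positive, continuous $\chi$. This contradicts tightness. Thus $\epsilon V_{\mathcal L_k}\to\infty$. ∎

### C. Matching Policies

Given a function $h$, put
$$g(y)=\frac{\sigma^2\epsilon}{2\kappa}h(\epsilon y),\qquad a=\frac{\sigma^2\epsilon^2}{2\kappa}.$$
The policy $\pi_h$ leaves $Q_1$ when it is empty, and leaves $Q_2$ as soon as $\Theta_1\ge x^*+g(\Theta_2)$. We use three choices.

- **(P)** $h(t)=t-R$ with $R=\epsilon x^*/a$. The rule is $\Theta_1\ge a\Theta_2$, so $\pi_h\in\mathcal P_s$.
- **(T)** $h(t)=t-R$ with $R=\ell/(1-\gamma)$, for a fixed $\gamma\in(0,1)$. The rule is $\Theta_1\ge a\Theta_2+b$, where $b=x^*-aR/\epsilon>0$ eventually.
- **(C)** $h$ is fixed and continuous on $(0,\infty)$, with $ct-C\le h(t)+2/t\le Ct$ and $h(0)=-\infty$.

The policy (T) belongs to $\mathcal T_s$. Take $\alpha_2^B=-a$, $\beta_2^B=-b$, $\alpha_2^C=-1/a$, and all other parameters zero. The concluding phase at $Q_2$ then has length zero.

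In case (C), let $\nu$ be the probability density on $(0,\infty)$ with $\nu'=-h\nu$. Put $J_h=\int h^2\nu$ and $M_h=\int t\,\nu(t)\,dt$.

**Lemma 5.** *For small $\delta$, each of these policies has a steady state. In cases (P) and (T),*
$$\bar\theta_1\le\theta^\circ+(1+o(1))\delta,\qquad\epsilon\bar\theta_2\le(1+o(1))R.$$
*In case (C),*
$$\bar\theta_1\le\theta^\circ+(J_h+o(1))\delta,\qquad\epsilon\bar\theta_2\le M_h+o(1).$$

*Proof.* **Step 1: existence.** Here $Z=I_1=0$, and $I_2=0$ except in case (T). In that case the server idles only while $\Theta_1<x^*$. From any instant of a visit, its remaining idle time is at most the time needed for $\lceil\mu x^*\rceil$ further arrivals to $Q_1$. Consequently,
$$E[I_2\mid\mathcal F]\le C,\qquad E[I_2^2\mid\mathcal F]\le CE[I_2\mid\mathcal F].\tag{9}$$
Optional stopping for $\Theta_1+\Theta_2$ bounds the conditional mean cycle length by $(X+Y+C)/(1-\rho)$.

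Put $\Omega=Y+qX$. Every departure state satisfies $\kappa X\ge c\Omega-C$. For this step only, the constants may depend on $\epsilon$. By (3),
$$\Omega'=(\Omega-\kappa X)+S_1+pS_2+I_2+e,$$
where $\Omega-\kappa X\ge0$ and $E[e^2\mid\mathcal F]\le C(1+\Omega)$. Hence $E[\Omega'^2\mid\mathcal F]\le(1-c)\Omega^2+C$.

The departure states form a countable Markov chain, and $\Omega$ has finite sublevel sets. Foster's criterion gives a stationary law, and the drift inequality gives every stationary law a finite second moment. Fix any one of them. By Lemma 1 and (9), $\psi=O(1)$ uniformly in $\delta$ and $\mu$.

**Step 2: common inequalities.** Lemma 1 gives the first bound below. For the second, the expected integral in (4) is $E[Y\tau]+\rho_2E\tau^2/2$, which we estimate by (2) and (5):
$$\bar\theta_1\le\theta^\circ+\delta Eu^2+C(EI_2+1/\mu),\qquad\bar\theta_2\le EY+C\big(1+\|Y\|_2\|U\|_2+\|U\|_2^2\big).\tag{10}$$

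Let $g^+(y)=1/\mu+\sup\{g(y'):y'\ge0,\ |y'-y|\le1/\mu\}$. Considering visits of positive length and of length zero separately gives
$$g(Y)\le U\le\max\{g^+(Y),-g_0\}+r_0.\tag{11}$$

For any real $R$, put $\tilde Y=Y-R/\epsilon$. Equation (3) reads $\tilde Y'+qU'-I_2=\tilde Y+pU+\xi+e$. Squaring and using stationarity,
$$2\kappa E[\tilde YU]+(q^2-p^2)EU^2\le\sigma^2+C/\mu+2\|I_2\|_2\big(\|\tilde Y\|_2+q\|U\|_2\big).$$
Absorbing the term with $\|U\|_2$ into the left side, we get
$$E[(w-R)u]\le1+o(1)+C\|I_2\|_2^2+C\epsilon^{-1}\|I_2\|_2\|w-R\|_2.\tag{12}$$

Finally, suppose that $-\kappa U\ge d(W)-r$ with $r\ge0$. Let $f$ be convex and non-increasing, with $f'$ bounded and Lipschitz. Convexity gives $f(W')+I_2|f'(W')|\le f(W'-I_2)$. Substitute (3), expand in $e$, and use stationarity:
$$E[I_2|f'(W')|]\le E\big[f(W+d(W)+\xi)-f(W)\big]+\sup|f'|\,Er+\frac{C\operatorname{Lip}(f')}{\mu}.\tag{13}$$

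**Step 3: case (P).** Put $\hat U=\min\{U,\max\{g(Y),-g_0\}\}$ and $r=U-\hat U$. By (6) and (11), $\|r\|_2=O(1/\mu)$. Either $\hat U=g(Y)$ or $g(Y)\le\hat U<0$. Since $g\ge-x^*$,
$$\hat U^2\le g(Y)\hat U\le g(Y)U+x^*r.$$
Thus (12) and (1) give $Eu^2\le1+o(1)$. Also $0\le w\le R+u$. Now apply (10).

**Step 4: case (T).** Here $g\ge-g_0$ eventually, so $\|U-g(Y)\|_2=O(1/\mu)$. Solving for $U$ in terms of $W$, we may use (13) with
$$d(W)=\frac{\sigma^2\epsilon\,(R-\epsilon W)}{2(1+qa)},\qquad Er=O(1/\mu).$$
Take $f'(W)=-\chi(\epsilon W)$, where $\chi(t)=1$ for $t\le0$ and
$$\chi(t)=\exp\Big(\frac{1-\gamma}2\big[((R-t)^+)^2-R^2\big]\Big)\qquad\text{for }t\ge0.$$
Then $\sup|f'|\le1$, $\operatorname{Lip}(f')\le\epsilon R$, and $\chi(R)=\delta^{1/(2-2\gamma)}=o(\epsilon)$.

We bound the conditional mean of $f(W+d+\xi)-f(W)$ given $t=\epsilon W$. Recall that $W\ge-qx^*$. If $t\le R-1$, then $d=o(1)$, and Taylor's formula gives the upper bound
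$$\tfrac12\sigma^2\epsilon(R-t)\chi(t)\,\big[-1+(1-\gamma)+o(1)\big]\le0.$$
If $t>R-1$, all arguments of $\chi$ involved are at least $R-2$. There $\chi+|\chi'|\le C\chi(R)$, which gives the upper bound $C\epsilon\chi(R)(1+(t-R)^2)$.

With $\Xi=E(w-R)^2$, inequality (13) therefore yields
$$E[I_2\chi(\epsilon W')]\le o(\epsilon^2)(1+\Xi).$$
If $I_2>0$ and $\mathcal E$ does not occur in that visit, then $Y'\le1$ and $U'\le g^+(Y')\le0$. Hence $\chi(\epsilon W')\ge1/2$. By (7) and (9), $E[I_21_{\mathcal E}]\le C\sqrt{EI_2/\mu}$. Combining these estimates gives
$$EI_2+EI_2^2\le o(\epsilon^2)(1+\Xi).$$
Since $\|u-(w-R)\|_2\to0$, inequality (12) now gives $\Xi\le1+o(1)(1+\Xi)$. Thus $Eu^2\le1+o(1)$, $EI_2=o(\delta)$ and $\|w\|_2\le R+O(1)$. Apply (10).

**Step 5: case (C), near zero.** Fix a large constant $v_0$. For $v\ge v_0$, put $\hat W=W+v$, so that $\hat W\ge Y+v/2$. We have $\kappa g(y)\le-\sigma^2/y+C\epsilon^2y$. By (11), we may use (13) with
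$$d=\sigma^2/\hat W-C\epsilon^2\hat W,\qquad r=\kappa r_0.$$
Take $f=\hat W^{-1/2}$ for $\hat W\ge v/4$, continued along its tangent to the left. Then $\operatorname{Lip}(f')\le Cv^{-5/2}$.

The ratio $|d+\xi|/\hat W$ is small, and $(1+x)^{-1/2}\le1-x/2+2x^2/5$ for small $|x|$. So the conditional mean of $f(W+d+\xi)-f(W)$ is at most
$$-\frac{\sigma^2}{10}\hat W^{-5/2}+C\hat W^{-9/2}+C\epsilon^2\hat W^{-1/2}\le-\frac{\sigma^2}{20}\hat W^{-5/2}+C\epsilon^{5/2}.$$
The last step uses the size of $v_0$ and Young's inequality. By (13) and (6),
$$E\hat W^{-5/2}\le C\epsilon^{5/2}+Cv^{-5/2}/\mu.$$
On $\{Y\le v,\ r_0=0\}$ we have $\hat W\le Cv$. Therefore
$$P(Y\le v)\le C(\epsilon v)^{5/2}+C/\mu,\qquad v\ge v_0.\tag{14}$$
On $\{w\le1\}$, (11) and $U\ge-x^*$ give $|U|\le C/(Y+v_0)+r_0$. Summing (14) over the scales $v=2^iv_0$, we obtain
$$E[u^2;\,w\le\eta]\le C\sqrt\eta+o(1)\qquad\text{for each fixed }\eta\in(0,1].\tag{15}$$

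**Step 6: case (C), the limit.** Interpret $wh(w)$ as $-2$ at $w=0$. Then $wu\ge wh(w)\ge cw^2-Cw-2$. With $R=0$, inequality (12) gives
$$E[wh(w)]\le1+o(1),\qquad Ew^2\le C.\tag{16}$$
On $\{w\ge\eta\}$, (11) gives $|u|\le C_\eta(1+w)+Cr_0/\epsilon$. Together with (15), this shows $Eu^2\le C$. By (10), Lemma 2 applies for some $K$.

By (14), a weak limit $w_\infty$ has no atom at zero. By (11), $u-h(w)\to0$ in $L^2$ on the event that $w$ lies in any given compact subset of $(0,\infty)$. Lemma 2(b) therefore gives
$$E[\phi'(w_\infty)-h(w_\infty)\phi(w_\infty)]=0,\qquad\phi\in C_c^\infty(0,\infty).$$
This is the weak form of $\nu'=-h\nu$, so $w_\infty$ has density $\nu$.

Integration by parts gives $\int th(t)\nu(t)\,dt=1$. Since $wh(w)$ is bounded below, (16) shows that it is uniformly integrable. Hence so is $w^2$. With (15), we conclude that $Eu^2\to J_h$ and $Ew\to M_h$. Apply (10). ∎

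**Completion of the proofs of Theorems 1–3.** In cases (P) and (T), apply Lemma 5 with $(1-\gamma)\delta$ in place of $\delta$. The policies are then eventually feasible. Letting $\gamma\downarrow0$ gives the upper bounds of Theorem 2. The policy (T) belongs to every $\mathcal T_k$, since one test can be repeated $k$ times.

In case (C), replacing $\delta$ by $\delta/(J_h+\gamma)$ and letting $\gamma\downarrow0$ gives
$$\limsup\epsilon V_{\mathcal B}(\delta)\le M_h\sqrt{J_h}\tag{17}$$
for any class $\mathcal B$ that contains these policies.

For Theorem 1, put $A(t)=\mathrm{Ai}(t-z)$ and $h(t)=-2A'(t)/A(t)+\eta t$, with $\eta>0$. Since $A(0)=A''(0)=0\ne A'(0)$, we have $h(t)=-2/t+O(t)$ near zero. Also $h(t)\sim\eta t$ at infinity, so $h$ satisfies (C). As $\eta\downarrow0$,
$$J_h\to J=\frac{4\int A'^2}{\int A^2},\qquad M_h\to M=\frac{\int tA^2}{\int A^2}.$$
Integration by parts and the Airy equation give $J/4+M=z$. The arithmetic–geometric mean inequality, applied to $J/4$, $M/2$ and $M/2$, gives $M\sqrt J\le4(z/3)^{3/2}$. By (17), this matches the lower bound and proves Theorem 1.

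For Theorem 3, take $h(t)=t-2/t$. Then $\pi_h\in\mathcal Q$, with $b=\sigma^2\epsilon^2/2$. Here $\nu(t)=\sqrt{2/\pi}\,t^2e^{-t^2/2}$, so $M_h=2\sqrt{2/\pi}$ and $J_h=3$. By (17), $\limsup\epsilon V_{\mathcal Q}\le\sqrt{24/\pi}$. Together with Theorem 1 and $\epsilon V_{\mathcal L_k}\to\infty$, this proves Theorem 3. ∎

## References

[1] K. Avrachenkov, K. Das, V. Kavitha and V. Singh, "Stability of polling systems for a large class of Markovian switching policies," IEEE CDC, 2025. arXiv:2504.13315.

[2] A. Rawal, V. Kavitha and M. K. Gupta, "Optimal surplus capacity utilization in polling systems via fluid models," WiOpt, 2014.

[3] M. Hofri and K. W. Ross, "On the optimal control of two queues with server setup times and its analysis," *SIAM J. Comput.*, vol. 16, 1987.

[4] M. I. Reiman and L. M. Wein, "Dynamic scheduling of a two-class queue with setups," *Oper. Res.*, vol. 46, 1998.

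[5] Y. Hu, J. Dong and O. Perry, "Asymptotic optimality of the binomial-exhaustive policy for polling systems with large switchover times," arXiv:2005.08840.

[6] F. Aurzada, S. Beck and M. Scheutzow, "Wait-and-see strategies in polling models," arXiv:1005.5283.

[7] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[8] J. Kim and R. S. Randhawa, "The value of dynamic pricing in large queueing systems," *Oper. Res.*, vol. 66, 2018.

[9] T. Qu and S. M. Varma, "Efficiency-reward trade-off in queues with dynamic arrivals," arXiv:2602.00351.

[10] S. M. Varma and S. T. Maguluri, "A heavy traffic theory of matching queues," arXiv:2110.10375.

[11] S. W. Fuhrmann and R. B. Cooper, "Stochastic decompositions in the M/G/1 queue with generalized vacations," *Oper. Res.*, vol. 33, 1985.

[12] A. Braverman, J. G. Dai and J. Feng, "Stein's method for steady-state diffusion approximations: an introduction through the Erlang-A and Erlang-C models," *Stochastic Systems*, vol. 6, 2016.
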